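# Higher-Order Asymptotics of Random Coding Error Probability above the Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study i.i.d. random codes with maximum likelihood decoding on nonsingular memoryless channels, at a fixed rate strictly between the critical rate and the mutual information. Honda determined their error probability up to a factor $1+o(1)$. We replace this factor by an expansion to any order $K$ in $1/n$. The remainder is $O(n^{-K}\log^{2K}n)$ plus a term that always tends to zero and is superpolynomially small under a mild Diophantine condition. For nonlattice channels the expansion contains a positive arithmetic term, which we identify with its exact constant. This term is exponentially small under Cramér's condition. For almost every channel on finite alphabets $\mathcal X,\mathcal Y$ of size at least two, it equals $n^{-(r-1)+o(1)}$ with $r=(|\mathcal X|-1)|\mathcal Y|$, and no finite expansion in real powers of $n$ and $\log n$ has relative error $o(n^{-(r-1)})$. For suitable binary channels, Honda's formula converges arbitrarily slowly.

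## I. Introduction

The average error probability $P_{\rm RC}(n)$ of a randomly drawn code is a standard benchmark for communication with block length $n$ [1], [2]. At a fixed rate it decays exponentially, so an approximation is informative only when its relative error is small.

Dobrushin [3] found the subexponential factor for strongly symmetric channels, and Gallager [4] treated rates below the critical rate. Altuğ and Wagner [5] and Scarlett et al. [6] gave refined upper bounds for general discrete channels. Above the critical rate, Honda obtained $P_{\rm RC}(n)$ up to a factor $1+o(1)$ under certain moment conditions, first for strongly nonlattice channels [7] and then for all lattice types [8, Theorem 2]. Font-Segura et al. derived saddlepoint approximations for the union bound [9] and for constant-composition codes [10]. To our knowledge, neither the size of the $o(1)$ term in [8] nor the subsequent terms were known for general channels.

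In this paper we sharpen [8, Theorem 2] to an expansion of arbitrary order. We keep its setting of nonsingular channels and $R_{\rm crit}<R<I(X;Y)$, but do not need its moment conditions. For nonlattice channels, the expansion consists of a series in $1/n$ and $\log n$ and a positive term that measures how close the log-likelihood ratio is to a lattice. We then estimate this term for discrete channels, which shows how far the series remains accurate.

For a single sum of i.i.d. variables, the role of Diophantine approximation is known. Dolgopyat and Fernando [11] showed that the Edgeworth expansion for a law with $r+1$ atoms typically breaks down at the scale $n^{-r/2}$. Fernando and Hebbar [12] studied the corresponding large deviation expansions. Since the relevant local probabilities have order $n^{-1/2}$, this suggests a relative error $n^{-(r-1)/2}$. For random coding over almost every discrete channel, the error turns out to have twice this exponent and a fixed sign.

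The main difficulty is that the pairwise error probability of a discrete channel has no accurate smooth approximation. We therefore write $P_{\rm RC}(n)$ as a convex integral functional of one conditional density. The oscillating part of this density nearly cancels to first order. Its second-order effect can be computed from two conditionally independent copies of the input, using the symmetry between the copies.

## II. Preliminary

We follow the notation of [8] where possible. The channel has densities $W(y|x)$ with respect to a $\sigma$-finite measure $Q$. Let $X\sim P_X$ and $Y\sim W(\cdot|X)$, let $X'\sim P_X$ be independent of $(X,Y)$, and put

$$\nu=\nu(X,Y,X')=\log\frac{W(Y|X')}{W(Y|X)}\in[-\infty,\infty).$$

The channel is *singular* if $\nu\in\{-\infty,0\}$ a.s. The code has $M=\lceil e^{nR}\rceil$ codewords whose letters are drawn independently from $P_X$. Decoding is by maximum likelihood, with ties broken uniformly at random.

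**Throughout the paper, $W$ is nonsingular, $I(X;Y)<\infty$, and $R\in(R_{\rm crit},I(X;Y))$ is fixed.**

Constants $c,C>0$ may depend on $W,P_X,R$ and the order of the expansion. The notation $\tilde O$ hides powers of $\log n$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. We set $\inf\emptyset=\infty$.

### A. Error Exponent

Let $Z(\lambda)=\log \mathrm E_{X'}[e^{\lambda\nu}]$. The random coding exponent is

$$E_r(R)=-\inf_{\alpha\in[0,1],\,\lambda>0}\{\alpha R+\log \mathrm E[e^{\alpha Z(\lambda)}]\}.$$

The infimum is attained at a point $(\rho,\eta)$ with $\eta=1/(1+\rho)$. The critical rate $R_{\rm crit}$ is the largest rate for which $\rho=1$, so in our range $0<\rho<1$. We write

$$\bar\rho=1+\rho,\qquad \Lambda=\log \mathrm E[e^{\rho Z(\eta)}],\qquad \frac{dP_\rho}{dP}=e^{\rho Z(\eta)-\Lambda},\qquad V=-Z(\eta)-R .$$

With $\ell(y)=\log \mathrm E_{X'}[W(y|X')^\eta]$ we have $V+R=\eta\log W(Y|X)-\ell(Y)$, and

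$$P_\rho(dy)=e^{\bar\rho\ell(y)-\Lambda}Q(dy),\qquad P_\rho(dx|y)=e^{V+R}P_X(dx).\tag{1}$$

Hence $\mathrm E_\rho[e^{-V-R}]\le1$. Also $\mathrm E_\rho[e^{\rho(V+R)}]=e^{-\Lambda}$, so that

$$\mathrm E_\rho[e^{\rho|V|}]<\infty.\tag{2}$$

Since the minimum in $\alpha$ is interior, $\mathrm E_\rho[V]=0$.

Let $\kappa_j=\kappa_j(Y)$ be the $j$th conditional cumulant of $V$ given $Y$ under $P_\rho$. By (2) and Jensen's inequality, each $\kappa_j$ has moments of all orders, and $\kappa_1$ has an exponential moment. Put

$$m_j=\mathrm E_\rho[\kappa_j],\qquad v=m_2,\qquad b=\mathrm E_\rho[\kappa_1^2].$$

Nonsingularity means that $v>0$. We allow $b=0$. Since $Z'(\eta)=-(V-\kappa_1)/\eta$ and $Z''(\eta)=\kappa_2/\eta^2$, the parameters of [8] are $\mu_2=v/\eta^2$, $\sigma_{00}=v+b$ and $|\Sigma|=b\mu_2$.

### B. Lattice and Nonlattice Distributions

The channel is *$h$-lattice* if $h>0$ is the largest number with $\nu\in h\mathbb Z\cup\{-\infty\}$ a.s. If there is no such number, it is *nonlattice* and $h=0$. We put $\bar h=\eta h$. The pair $(W,R)$ is *$(h',a')$-lattice* if $Z(\eta)$ is lattice with span $h'$ and offset $a'$, and is *nonlattice* otherwise.

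Let $V,V'$ be conditionally i.i.d. given $Y$ under $P_\rho$. Put $D=V-V'$ and

$$\chi(\xi)=\mathrm E_\rho\big[\,|\mathrm E_\rho[e^{i\xi V}\mid Y]|^2\big]=\mathrm E_\rho[\cos\xi D]\in[0,1].\tag{3}$$

The law of $D$ has the same null sets as the law of $\eta\nu$ restricted to $\mathbb R$. Thus $\{\chi=1\}$ is $(2\pi/\bar h)\mathbb Z$ if $h>0$ and $\{0\}$ if $h=0$. The set

$$\mathcal R=\{\xi:|\mathrm E_\rho[e^{i\xi V}]|=1\}$$

is contained in $\{\chi=1\}$. It equals $(2\pi/h')\mathbb Z$ for an $(h',a')$-lattice pair. For a nonlattice pair it equals $\{0\}$, and we then put $a'=0$.

### C. Coefficients of the Expansion

Let $\mathcal E$ be independent of all other variables. It is standard exponential if $h=0$. If $h>0$, it takes the value $j\bar h$ with probability $(1-e^{-\bar h})e^{-j\bar h}$ for $j=0,1,\dots$. Its cumulants are denoted by $e_j$.

For a positive integer $s$, let $V^{(1)},\dots,V^{(s)}$ be conditionally i.i.d. copies of $V$ given $Y$. Let $C_j(t)$ and $C'_j(t)$ be the homogeneous parts of degree $j$ in the Taylor series of

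$$\log \mathrm E_\rho\big[e^{\sum_{m=1}^s t_mV^{(m)}}\big]\quad\text{and}\quad\sum_{m=1}^s\log \mathrm E\big[e^{-t_m(\mathcal E+w)}\big],$$

respectively. Let $G$ be a centered normal vector in $\mathbb R^s$ with covariance $(vI+b\mathbf 1\mathbf 1^\top)^{-1}$. Define $\pi_k(s,w)$ by the formal power series

$$\mathrm E\Big[\exp\sum_{j\ge1}\varepsilon^j\big(C_{j+2}(iG)+C_j'(iG)\big)\Big]=\sum_{k\ge0}\varepsilon^{2k}\pi_k(s,w).\tag{4}$$

Odd powers of $\varepsilon$ vanish because $G$ is symmetric.

**Proposition 1.** *We have $\pi_k(s,w)=\sum_{l=0}^{2k}\pi_{kl}(s)w^l$, where each $\pi_{kl}$ is a polynomial in $s$ and $1/(v+sb)$.*

This is proved in Appendix B. In particular, $\pi_{kl}$ has a unique rational extension to complex $s$. Let $\gamma(x)=x/(1-e^{-x})$, with $\gamma(0)=1$. For $1<\Re s<2$ define

$$L_n=\log\frac{\sqrt{2\pi nv}}{\gamma(\bar h)},\qquad H_n(s)=\frac{\Gamma(-s)\,e^{-sL_n}}{\sqrt{1+sb/v}},\tag{5}$$

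$$p_k(s,L_n)=\frac1{H_n(s)}\sum_{l=0}^{2k}\frac{\partial^l}{\partial s^l}\big[\pi_{kl}(s)H_n(s)\big].\tag{6}$$

Then $p_0=1$, and $p_k(s,L)$ is a polynomial in $L$ of degree at most $2k$ whose coefficients do not depend on $n$. The closed form of $\pi_1$ in (23) gives

$$p_1(\bar\rho,L)=-\frac{\bar\rho}{2(v+\bar\rho b)}L^2+O(L).\tag{7}$$

## III. Higher-Order Asymptotics for Nonsingular Channels

We normalize the error probability by

$$P_0(n)=\frac{\bar\rho\,H_n(\bar\rho)}{\gamma(h)}e^{-nE_r(R)}
=\frac{\Gamma(1-\rho)\,\gamma(\bar h)^{1+\rho}}{\rho\,\gamma(h)}\cdot\frac{e^{-nE_r(R)}}{(2\pi n)^{(1+\rho)/2}\,v^{\rho/2}\sqrt{v+\bar\rho b}}.\tag{8}$$

This is the approximation of [8, Theorem 2] for a nonlattice pair $(W,R)$.

We begin with lattice channels. For $h>0$ let

$$\Xi_n=\inf\big\{\xi\in(2\pi/\bar h)\mathbb N:\ 1-n^{-1/3}\le|\mathrm E_\rho[e^{i\xi V}]|^2<1\big\}.$$

**Theorem 1.** *Let $W$ be $h$-lattice. For every integer $K\ge1$,*

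$$\frac{P_{\rm RC}(n)}{P_0(n)}=\sum_{\xi\in\mathcal R}e^{in\xi(a'+R)}\frac{H_n(\bar\rho+i\xi)}{H_n(\bar\rho)}\sum_{k=0}^{K-1}\frac{p_k(\bar\rho+i\xi,L_n)}{n^k}+O\Big(\frac{\log^{2K}n}{n^K}+e^{-\Xi_n}\Big).\tag{9}$$

*Here $\Xi_n\to\infty$. If $(W,R)$ is lattice, then $\Xi_n=\infty$ for all large $n$.*

The proof is in Appendix C. For lattice pairs, which include the binary symmetric channel, (9) is a complete asymptotic expansion.

For $K=1$ and a lattice pair, the sum is the Fourier series of the Gaussian expectation in [8, Theorem 2], and it converges exponentially fast. When comparing the two expressions, the offset in [8] should be read as that of $Z(\eta)+R$, and the quadratic term inside the expectation should be divided by $\mu_2$.

For nonlattice channels an additional term appears. For $h=0$ let

$$A_n=\sqrt{\frac{nv}{\pi}}\int_{|\xi|\ge1}\frac{\chi(\xi)^n}{1+\xi^2}\,d\xi,\qquad
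\Xi_n=\inf\{\xi\ge1:\chi(\xi)\ge1-n^{-1/3}\}.\tag{10}$$

Our main result is the following.

**Theorem 2.** *Let $W$ be nonlattice. Then $A_n\to0$, $\Xi_n\to\infty$, and for every integer $K\ge1$,*

$$\frac{P_{\rm RC}(n)}{P_0(n)}=\sum_{k=0}^{K-1}\frac{p_k(\bar\rho,L_n)}{n^k}+\Big(\frac{\rho(1+\rho)}2+o(1)\Big)A_n+O\Big(\frac{\log^{2K}n}{n^K}+e^{-\Xi_n}\Big).\tag{11}$$

Section V outlines the proof, and Appendix D gives it in full.

The term $e^{-\Xi_n}$ is negligible whenever $\log(1-\chi(\xi))=o(\xi)$ as $\xi\to\infty$. Indeed, if $\Xi_n$ is finite, then $\frac13\log n\le-\log(1-\chi(\Xi_n))=o(\Xi_n)$.

Suppose that Cramér's condition $\limsup_{\xi\to\infty}\chi(\xi)<1$ holds. This is the case if the law of $\nu$ has an absolutely continuous component, as for the Gaussian channel. Then $A_n$ is exponentially small and $\Xi_n=\infty$ for large $n$, so (11) is a complete asymptotic expansion. By (7), the relative error of the formula in [8] is then

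$$\frac{P_{\rm RC}(n)}{P_0(n)}-1=-(1+o(1))\,\frac{1+\rho}{8(v+(1+\rho)b)}\cdot\frac{\log^2n}{n}.\tag{12}$$

## IV. Higher-Order Asymptotics for Discrete Channels

In this section $\mathcal X$ and $\mathcal Y$ are finite and $P_X$ has full support. Cramér's condition then fails.

The finite values of $\nu$ generate a subgroup of $\mathbb R$ with a $\mathbb Z$-basis $\omega_1,\dots,\omega_r$. We call $r$ the *rank* of $W$. Lattice channels are those of rank one. For $r\ge2$, take $\omega_1>0$ and put $\boldsymbol\alpha=(\omega_2,\dots,\omega_r)/\omega_1$.

Let $\|\cdot\|$ denote the sup-norm distance to the nearest integer vector. We call $W$ *$\tau$-Diophantine* if, for some basis, $\|q\boldsymbol\alpha\|\ge cq^{-\tau}$ for all integers $q\ge1$.

**Theorem 3.**

*(i) If $r\ge2$, then $A_n\ge cn^{-(r-1)}$ for all large $n$.*

*(ii) If $r\ge2$ and $W$ is $\tau$-Diophantine, then $A_n=O(n^{-1/\tau})$ and $e^{-\Xi_n}$ is negligible. Moreover, no finite sum $\sum_jc_jn^{-\beta_j}(\log n)^{\beta_j'}$ with real constants approximates $P_{\rm RC}(n)/P_0(n)$ within $o(n^{-(r-1)})$.*

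*(iii) For $|\mathcal X|,|\mathcal Y|\ge2$, Lebesgue-almost every $W$ has rank $r=(|\mathcal X|-1)|\mathcal Y|$ and is $\tau$-Diophantine for every $\tau>1/(r-1)$. Every $W$ of rank at least two with algebraic entries is $\tau$-Diophantine for some $\tau$.*

*(iv) If $r=1$, then $e^{-\Xi_n}$ is negligible for almost every $R\in(R_{\rm crit},I(X;Y))$.*

Taking $K=r$ in Theorem 2, we obtain for almost every channel, and for every $P_X$ and $R$ under consideration,

$$\frac{P_{\rm RC}(n)}{P_0(n)}=\sum_{k=0}^{r-1}\frac{p_k(\bar\rho,L_n)}{n^k}+n^{-(r-1)+o(1)},\qquad r=(|\mathcal X|-1)|\mathcal Y|.\tag{13}$$

The last term is positive for large $n$. If at least one of the alphabets is not binary, then $r\ge3$, so (12) holds for almost every channel.

Without an arithmetic condition there is no rate of convergence.

**Theorem 4.** *For every positive sequence $\varepsilon_n\to0$ there is a channel with binary input and output such that, for every $P_X$ with full support and every $R\in(R_{\rm crit},I(X;Y))$,*

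$$P_{\rm RC}(n)/P_0(n)>1+\varepsilon_n\quad\text{for infinitely many }n.$$

Both theorems are proved in Appendix E.

## V. Proof Outline of Theorem 2

Let $(V_j,Y_j)$, $j\le n$, be i.i.d. copies of $(V,Y)$ under $P_\rho$. Put $S=\sum_jV_j$ and $\mathbf Y=(Y_1,\dots,Y_n)$. Define

$$f(w)=\mathrm E_\rho\big[e^{-(S-w)}\mathbb 1\{S>w\}\mid\mathbf Y\big]\in[0,1],$$

$$\varphi(u)=u-1+e^{-u},\qquad F(w,x)=e^{\bar\rho w}\varphi(e^{-w}x).$$

For $h=0$, the function $f$ is the conditional density of $S-\mathcal E$. Since $\varphi(u)\le u$ and $\varphi(u)/u^2=\int_0^1(1-t)e^{-tu}dt$,

$$0\le F(w,x)\le e^{-c|w|}\quad(0\le x\le1),\qquad \varphi(u)\le\varphi(\lambda u)\le\lambda^2\varphi(u)\quad(\lambda\ge1).\tag{14}$$

Exact formulas for $P_{\rm RC}(n)$ appear in [2] and [15]. The following form suits our purpose because it is convex in $f$ and needs no separate treatment of ties.

**Lemma 1.** *For every $h\ge0$,*

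$$P_{\rm RC}(n)=(1+O(e^{-nR}))\,\bar\rho\,e^{-nE_r(R)}J_n,\qquad J_n=\mathrm E_\rho\int_{\mathbb R}F(w,f(w))\,dw.\tag{15}$$

*Proof.* The error probability of a fixed code is

$$\frac1M\int\Big(\sum_mW^n(\mathbf y|\mathbf x_m)-\max_mW^n(\mathbf y|\mathbf x_m)\Big)Q^n(d\mathbf y).$$

The integrand equals $\int_0^\infty(N_t-1)_+dt$, where $N_t$ counts the codewords whose likelihood exceeds $t$. For the random code, $N_t$ is binomial with parameters $M$ and $p=\Pr[W^n(\mathbf y|\mathbf X')>t]$. Hence $\mathrm E(N_t-1)_+=Mp-1+(1-p)^M$.

We have $0\le e^{-Mp}-(1-p)^M\le Mp^2e^{-Mp}$ and $\varphi(u)\ge u^2e^{-u}/2$. Together with (14), these give

$$\mathrm E(N_t-1)_+=(1+O(e^{-nR}))\,\varphi(e^{nR}p)$$

uniformly in $p$. Now substitute $t=\exp\{\bar\rho(w+nR+\sum_j\ell(y_j))\}$. By (1), we have $p=e^{-nR-w}f(w)$ and

$$dt\,Q^n(d\mathbf y)=\bar\rho\,e^{\bar\rho(w+nR)+n\Lambda}\,dw\,P_\rho(d\mathbf y).$$

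The claim follows from $E_r(R)=-\rho R-\Lambda$. ∎

From now on, $\mathrm E$ and $P$ stand for $\mathrm E_\rho$ and $P_\rho$. Put $\delta=n^{-1/2}\log n$, $T=\log^2n$, and

$$\phi(\zeta)=\mathrm E[e^{\zeta S}\mid\mathbf Y],\qquad \Phi(\zeta)=\phi(\zeta)\,\mathrm E[e^{-\zeta\mathcal E}],\qquad g(w)=\frac1{2\pi}\int_{-\delta}^{\delta}\Phi(i\xi)e^{-i\xi w}d\xi .$$

For $h=0$ we have $\Phi(\zeta)=\phi(\zeta)/(1+\zeta)$. In this case $g$ is the low-frequency part of $f$, and $\Delta=f-g$ is the high-frequency part. Taylor's formula gives

$$F(w,f)=F(w,g)+e^{\rho w}\big(1-e^{-e^{-w}g}\big)\Delta+e^{(\rho-1)w}\Delta^2\int_0^1(1-t)\,e^{-e^{-w}(g+t\Delta)}dt.\tag{16}$$

The first term produces the series in (11), through an Edgeworth expansion of $g$ conditional on $\mathbf Y$. The second pairs a high-frequency function with an analytic one and contributes $O(e^{-\Xi_n})$. The third is a weighted local $L^2$ norm of $\Delta$ and produces $A_n$. Its weight is unbounded as a function of $\mathbf Y$, and we control it by a further exponential tilt.

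## Appendix A. A Conditional Local Limit Theorem

We first record some properties of $\chi$.

**Lemma 2.**

*(a) $\mathrm E|\phi(i\xi)|\le\chi(\xi)^{n/2}$, and $1-\chi(\xi-\xi')\le2(1-\chi(\xi))+2(1-\chi(\xi'))$.*

*(b) $1-\chi(\xi)\ge c\xi^2$ on $[-\pi/\bar h,\pi/\bar h]$ if $h>0$, and on any fixed bounded interval if $h=0$.*

*(c) If $h=0$, then $\sup_x\int_x^{x+1}\chi^{n/2}d\xi=O(n^{-1/2})$, $A_n\to0$ and $\Xi_n\to\infty$.*

*Proof.* Part (a) follows from $\mathrm E|\phi(i\xi)|^2=\chi(\xi)^n$ and

$$\mathrm E|e^{i\xi D}-e^{i\xi'D}|^2=2(1-\chi(\xi-\xi')).\tag{17}$$

Part (b) follows from $1-\chi(\xi)=v\xi^2+O(\xi^4)$ and compactness.

For (c), let $\xi_0$ maximize $\chi$ on $[x,x+1]$. By (a) and (b), $c(\xi-\xi_0)^2\le4(1-\chi(\xi))$ on this interval, which gives the integral bound. Thus the range $|\xi|>x$ contributes $O(1/x)$ to $A_n$. For each fixed $x$ we have $\max_{[1,x]}\chi<1$, and both limits follow. ∎

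Fix $K$ and put $B=2K+2$. Define

$$\tilde\kappa_l=\frac1{\sqrt n}\sum_{j=1}^n(\kappa_l(Y_j)-m_l),\qquad z=\tilde\kappa_1,\qquad g_0=\frac{e^{-z^2/(2v)}}{\sqrt{2\pi nv}}.$$

Every moment of each $\tilde\kappa_l$ is bounded uniformly in $n$.

**Lemma 3.** *There are a constant $C_0$, an integer $N>2B$, and an event $\mathcal G$ determined by $\mathbf Y$ with $P(\mathcal G^c)=O(n^{-B})$, such that the following hold uniformly on $\mathcal G$. Here $\tilde\kappa=(\tilde\kappa_1,\dots,\tilde\kappa_{N+1})$.*

*(a) $|z|\le C_0\sqrt{\log n}$ and $\tilde\kappa=\tilde O(1)$. For complex $t,w$ with $|t|\le2\log n$ and $|w|\le3T$,*

$$\Phi(t/\sqrt n)\,e^{-tw/\sqrt n}=(1+o(1))\,e^{zt+vt^2/2}.$$

*(b) For complex $w$ with $|w|\le3T$,*

$$g(w)=g_0\Big(1+\sum_{j=1}^{N-1}n^{-j/2}q_j(w,\tilde\kappa)+O(n^{-B})\Big),$$

*where $q_j$ is a polynomial, independent of $n$, of degree at most $j$ in $w$.*

*(c) If $h>0$, then given $\mathbf Y$ the variable $S$ lies in a coset $x_0+\bar h\mathbb Z$, and $P(S-\mathcal E=x\mid\mathbf Y)=\bar h\,(g(x)+O(n^{-B}g_0))$ on this coset.*

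*(d) If $h=0$, then $\sup_w|\Delta(w)|=o(n^{-1/2})$.*

*Proof.* By (2) and Markov's inequality, with probability $1-O(n^{-B})$ every letter satisfies $\mathrm E[e^{\rho|V_j|}\mid Y_j]\le n^{B+1}$. For such a letter, Jensen's inequality gives $|\mathrm E[e^{\zeta V_j}\mid Y_j]-1|\le1/2$ when $|\zeta|\le c/\log n$. Cauchy's estimate for the logarithm then yields

$$|\kappa_l(Y_j)|\le l!\,(c^{-1}\log n)^l\qquad(l\ge1).\tag{18}$$

By Chernoff's bound we can choose $C_0$ so that $P(|z|>C_0\sqrt{\log n})=O(n^{-B})$. Take $N>2B+C_0^2/v$.

For $2\le l\le N+1$, set $\kappa_l(Y_j)$ to zero on the letters excluded above. By Cauchy–Schwarz this changes its mean by $O(n^{-(B+1)/2})$. Hoeffding's inequality and (18) then give $|\tilde\kappa_l|\le\log^{l+1}n$ with probability $1-O(n^{-B})$.

On the intersection of these events, the cumulant series gives

$$\Phi(t/\sqrt n)e^{-tw/\sqrt n}=\exp\Big\{zt+\frac{vt^2}2-\frac{wt}{\sqrt n}+\sum_{j=1}^{N-1}n^{-j/2}\Big(\frac{m_{j+2}t^{j+2}}{(j+2)!}+\frac{\tilde\kappa_{j+1}t^{j+1}}{(j+1)!}+\frac{e_j(-t)^j}{j!}\Big)+\tilde O(n^{-N/2})\Big\}.$$

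Here (18) bounds the cumulants of order at least $N+2$. This proves (a).

Now put $t=iu$, expand the exponential in powers of $n^{-1/2}$, and integrate over $|u|\le\log n$. Extending the resulting Gaussian integrals to $\mathbb R$ has a negligible effect, and each of them equals $g_0$ times a polynomial. The additive error is $\tilde O(n^{-(N+1)/2})$, while $g_0\ge cn^{-1/2-C_0^2/(2v)}$. This proves (b).

For (c), the first assertion follows from $\chi(2\pi/\bar h)=1$. By Fourier inversion on the lattice, the error in the second is at most $C\int_{\delta<|\xi|\le\pi/\bar h}|\phi(i\xi)|d\xi$. By Lemma 2 this integral has negligible mean. It is therefore at most $n^{-B}g_0$ after removing an event of negligible probability.

For (d) we use band-limited approximation, as in standard proofs of Stone's local limit theorem [16]. Let $k(x)=e^{-x}\mathbb 1\{x>0\}$, so that $f(w)=\mathrm E[k(S-w)\mid\mathbf Y]$. For every $\varepsilon>0$ there are continuous integrable functions $k_-\le k\le k_+$ with $\int(k_+-k_-)\le\varepsilon$ whose Fourier transforms are supported in a bounded interval $[-U,U]$ [17]. These transforms differ from that of $k$ by at most $\varepsilon$. Hence

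$$\sup_w|\Delta(w)|\le\varepsilon\int_{|\xi|\le\delta}|\phi(i\xi)|d\xi+(1+\varepsilon)\int_{\delta<|\xi|\le U}|\phi(i\xi)|d\xi .$$

The first integral is $O(n^{-1/2})$ by (a). By Lemma 2, for $n\ge n(\varepsilon)$ the second exceeds $1/n$ with probability at most $n^{-B}$. Letting $\varepsilon$ tend to zero sufficiently slowly with $n$ proves (d). ∎

## Appendix B. Expansion of the Smooth Part

Expanding powers of an Edgeworth series is a familiar step in the study of Rényi entropies [13]. Here the series is random, and we identify its mean from integer moments. Put $\epsilon_{n,K}=n^{-K}\log^{2K}n$.

**Lemma 4.** *There is a Schwartz function $\tilde F$, determined by $\mathbf Y$, with the following properties. Write $\mathcal I(\xi)=\int\tilde F(w)e^{i\xi w}dw$ and $s=\bar\rho+i\xi$.*

*(a) On $\mathcal G$, $|F(w,\gamma(\bar h)g(w))-\tilde F(w)|\le Cn^{-B}e^{-c|w|}$ for real $|w|\le T$. Everywhere, $|\tilde F(w)|\le C(1+|\tilde\kappa|)^Ce^{-c|w|}$.*

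*(b) $\mathrm E|\mathcal I(\xi)|\le Cn^{-\bar\rho/2}e^{-|\xi|}$ for all real $\xi$.*

*(c) Uniformly for $|\xi|\le T$,*

$$\mathrm E[\mathcal I(\xi)]=H_n(s)\sum_{k<K}\frac{p_k(s,L_n)}{n^k}+O(n^{-\bar\rho/2}\epsilon_{n,K}e^{-|\xi|}).$$

*(d) $\mathrm E[\phi(-i\xi)\mathcal I(\xi)]$ is negligible, uniformly over $|\xi|\le T$ with $|\mathrm E[e^{i\xi V}]|^2\le1-n^{-1/3}$.*

*Proof of Lemma 4 and Proposition 1.*

*Construction.* Let $\varphi_m(u)=u^m\varphi^{(m)}(u)/m!$. Then $|\varphi_m(u)|\le C_m\min(u,u^2)$ for $u>0$. For $|x|\le1/2$,

$$\varphi(u(1+x))=\sum_{m<N}\varphi_m(u)x^m+O(|x|^N\min(u,u^2)).$$

Let $Q_{jm}(w,\tilde\kappa)$ be the coefficient of $\varepsilon^j$ in $(\sum_{l\ge1}\varepsilon^lq_l)^m$. It has degree at most $j$ in $w$. Set

$$\tilde F(w)=e^{\bar\rho w}\sum_{j<N}n^{-j/2}\sum_{m\le j}Q_{jm}(w,\tilde\kappa)\,\varphi_m\big(\gamma(\bar h)g_0e^{-w}\big).$$

Part (a) follows from Lemma 3(b).

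For $1<\Re s<2$ we have $\int_0^\infty\varphi_m(u)u^{-s-1}du=\binom sm\Gamma(-s)$. Define polynomials $R_{jl}$ by $\sum_m\binom smQ_{jm}=\sum_{l\le j}R_{jl}(s,\tilde\kappa)w^l$. Multiplication by $w$ corresponds to differentiation in $s$, and $\gamma(\bar h)g_0=e^{-L_n-z^2/(2v)}$. Therefore

$$\mathcal I(\xi)=\sum_{j<N}\sum_{l\le j}n^{-j/2}\frac{\partial^l}{\partial s^l}\Big[\Gamma(-s)e^{-sL_n}e^{-sz^2/(2v)}R_{jl}(s,\tilde\kappa)\Big].\tag{19}$$

By Stirling's formula, each derivative of $\Gamma(-s)$ is $O(e^{-3|\xi|/2})$ near the line $\Re s=\bar\rho$. Since $n^{-j/2}L_n^j$ and the moments of $\tilde\kappa$ are bounded, (b) follows.

*Averaging over $\mathbf Y$.* For $\Re s\ge1$ and $|s|\le2T$ we use

$$e^{-sz^2/(2v)}=\sqrt{\frac v{2\pi s}}\int_{\mathbb R}e^{-vy^2/(2s)}e^{iyz}dy.\tag{20}$$

The range $|y|>\log^3n$ is negligible because $\Re(1/s)\ge1/(4T^2)$.

The logarithm of the characteristic function of $\tilde\kappa$ has the form $n\psi(t/\sqrt n)$, where $\psi$ is smooth near $0$ and vanishes there together with its gradient. Apply Taylor's formula to this function and its derivatives at $t=(y,0,\dots,0)$. For each monomial $\Pi$ and $|y|\le\log^3n$, this gives

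$$\mathrm E[\Pi(\tilde\kappa)e^{iyz}]=e^{-by^2/2}\sum_{j<N}n^{-j/2}\Pi_j(y)+\tilde O(n^{-N/2})$$

with polynomials $\Pi_j$. No nonlattice or nondegeneracy condition is needed for this step.

When we insert this into (20), odd powers of $y$ vanish, and $y^{2m}$ contributes $(1+sb/v)^{-1/2}(2m-1)!!\,(s/(v+sb))^m$. Thus

$$\mathrm E\Big[e^{-sz^2/(2v)}\sum_{j=l}^{N-1}n^{-j/2}R_{jl}(s,\tilde\kappa)\Big]=\frac{\sum_{j=l}^{N-1}n^{-j/2}\tilde\pi_{jl}(s)}{\sqrt{1+sb/v}}+O(n^{-B}),\tag{21}$$

where each $\tilde\pi_{jl}$ is a polynomial in $s$ and $1/(v+sb)$.

*Identifying the coefficients.* Fix a positive integer $s$ and a real $w$. Raise the expansion in Lemma 3(b) to the power $s$. On $\mathcal G^c$, use $|g|\le\delta$ for the left side and Cauchy–Schwarz for the right side. Then (21) gives

$$(2\pi nv)^{s/2}\sqrt{1+sb/v}\ \mathrm E[g(w)^s]=\sum_{j,l}n^{-j/2}\tilde\pi_{jl}(s)w^l+O(n^{-K-1}).\tag{22}$$

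On the other hand, by Fubini's theorem,

$$\mathrm E[g(w)^s]=\frac1{(2\pi)^s}\int_{[-\delta,\delta]^s}\Big(\mathrm E\,e^{i\sum_m\xi_mV^{(m)}}\Big)^n\prod_{m=1}^s\mathrm E\,e^{-i\xi_m(\mathcal E+w)}\,d\xi .$$

The covariance matrix of $(V^{(m)})_{m\le s}$ is $vI+b\mathbf 1\mathbf 1^\top$, with determinant $v^s(1+sb/v)$. Substitute $\xi=u/\sqrt n$ and expand the cumulant series. By (4), the left side of (22) has the asymptotic expansion $\sum_kn^{-k}\pi_k(s,w)$.

Hence, for $j\le2K+1$, we have $\tilde\pi_{jl}=0$ when $j$ is odd and $\tilde\pi_{jl}=\pi_{j/2,\,l}$ when $j$ is even. These identities hold at all positive integers, so they hold as identities of rational functions. Since $K$ is arbitrary, Proposition 1 follows.

The remainder in (21) is analytic in $s$, so Cauchy's estimate bounds its derivatives on $\Re s=\bar\rho$. Insert (21) into (19). The terms with $j<2K$ give the sum in (c), by (6). A term with $j\ge2K$ is $O(n^{-\bar\rho/2}n^{-j/2}L_n^je^{-|\xi|})$. This proves (c).

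*Oscillating averages.* By (19) and (20), part (d) reduces to bounding $\mathrm E[\phi(-i\xi)\Pi(\tilde\kappa)e^{iyz}]$ for a monomial $\Pi$ and $|y|\le\log^3n$. If $\Pi$ has degree $m$, then $\Pi(\tilde\kappa)$ is a sum of $n^m$ products. Each product has bounded absolute mean and involves at most $m$ letters. Every other letter contributes the factor $\mathrm E[e^{-i\xi V+iy\kappa_1/\sqrt n}]$, whose modulus is at most $(1-n^{-1/3})^{1/2}+\tilde O(n^{-1/2})$. The product of these factors is $O(e^{-cn^{2/3}})$, which proves (d). ∎

**The first coefficient.** Let $k_{12},k_{111},k_{13},k_{22},k_{112},k_{1111}$ be the joint cumulants of the indicated variables $\kappa_j$. For example, $k_{12}=\mathrm{Cov}(\kappa_1,\kappa_2)$. With $\sigma_j=\sum_mG_m^j$, conditioning on $Y$ gives

$$C_3(G)=\frac{m_3\sigma_3}6+\frac{k_{12}\sigma_1\sigma_2}2+\frac{k_{111}\sigma_1^3}6,$$

$$C_4(G)=\frac{m_4\sigma_4}{24}+\frac{k_{13}\sigma_1\sigma_3}6+\frac{k_{22}\sigma_2^2}8+\frac{k_{112}\sigma_1^2\sigma_2}4+\frac{k_{1111}\sigma_1^4}{24}.$$

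By (4), $\pi_1=\mathrm E\big[C_4(G)-\tfrac12e_2\sigma_2-\tfrac12(C_3(G)+(w+e_1)\sigma_1)^2\big]$. Put

$$u_1=\mathrm E[G_1\sigma_1]=\frac1{v+sb},\qquad u_2=\mathrm E[G_1^2]=\frac{1-bu_1}v,\qquad w_s=\frac{m_3u_2+k_{12}(su_2+2u_1)+sk_{111}u_1}2 .$$

The orthogonal projection of $C_3(G)$ onto linear functions is $w_s\sigma_1$. Split $G$ into its components parallel and orthogonal to $\mathbf 1$. Wick's formula then gives

$$\begin{aligned}\pi_1(s,w)={}&-\frac{su_1}2(w+e_1+w_s)^2-\frac{se_2u_2}2+\frac{sm_4u_2^2}8+\frac{sk_{13}u_1u_2}2\\&+\frac{k_{22}}8\Big(s^2u_2^2+\frac{2(s-1)}{v^2}+2u_1^2\Big)+\frac{sk_{112}u_1(su_2+2u_1)}4+\frac{s^2k_{1111}u_1^2}8\\&-\frac{(s-1)(s-2)m_3^2}{12sv^3}-\frac{(s-1)u_1(m_3+sk_{12})^2}{4sv^2}-\frac{u_1^3(m_3+3sk_{12}+s^2k_{111})^2}{12s}.\end{aligned}\tag{23}$$

## Appendix C. Proof of Theorem 1

We use Poisson summation, which produces Gamma-function coefficients as in the theory of harmonic sums [14].

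Let $x\in x_0+\bar h\mathbb Z$. The function $e^{-w}f(w)$ is constant on $[x-\bar h,x)$, and

$$f(x-)=\sum_{j\ge0}e^{-j\bar h}P(S=x+j\bar h\mid\mathbf Y)=\frac{\gamma(\bar h)}{\bar h}P(S-\mathcal E=x\mid\mathbf Y).$$

Since $\bar\rho\bar h=h$, we have $\int_{x-\bar h}^xe^{\bar\rho w}dw=\bar he^{\bar\rho x}/\gamma(h)$. Therefore

$$\gamma(h)J_n=\mathrm E\Big[\bar h\sum_{x\in x_0+\bar h\mathbb Z}F(x,f(x-))\Big].$$

On $\mathcal G$ and for $|x|\le T$, Lemma 3 gives $f(x-)=\gamma(\bar h)g(x)(1+O(n^{-B}))$. By (14) and Lemma 4(a), we may replace these summands by $\tilde F(x)$ at a total cost $O(n^{-B})$. For both $F$ and $\tilde F$, the range $|x|>T$ is negligible, and $\mathcal G^c$ contributes $O(P(\mathcal G^c)^{1/2})=O(n^{-K-1})$.

For $\xi\in(2\pi/\bar h)\mathbb Z$ we have $e^{-i\xi x_0}=\phi(-i\xi)$. Poisson summation thus gives

$$\gamma(h)J_n=\sum_{\xi\in(2\pi/\bar h)\mathbb Z}\mathrm E[\phi(-i\xi)\mathcal I(\xi)]+O(n^{-K-1}).$$

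By Lemma 4(b), the terms with $|\xi|>T$ are negligible. So are the corresponding terms in (9), by Stirling's formula. The remaining terms fall into three classes.

- If $\xi\in\mathcal R$, then $\phi(-i\xi)=e^{in\xi(a'+R)}$ is deterministic, and Lemma 4(c) applies.
- If $\xi\notin\mathcal R$ and $|\xi|<\Xi_n$, the term is negligible by Lemma 4(d).
- The terms with $\xi\notin\mathcal R$ and $|\xi|\ge\Xi_n$ sum to $O(n^{-\bar\rho/2}e^{-\Xi_n})$ by Lemma 4(b).

Dividing by $H_n(\bar\rho)\asymp n^{-\bar\rho/2}$ and using Lemma 1 proves (9).

Each fixed $\xi$ belongs to the set defining $\Xi_n$ for only finitely many $n$, so $\Xi_n\to\infty$. For a lattice pair, $|\mathrm E[e^{i\xi V}]|$ has period $2\pi/h'$, which is a multiple of $2\pi/\bar h$. It then takes finitely many values on $(2\pi/\bar h)\mathbb Z$, and the set is empty for large $n$. ∎

## Appendix D. Proof of Theorem 2

In this appendix $h=0$. We first bound the linear term of (16). Let $F_1(w)=e^{\rho w}(1-\exp(-e^{-w}g(w)))$.

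**Lemma 5.** *Up to a negligible term,*

$$\mathrm E\Big[\mathbb 1_{\mathcal G}\Big|\int_{-T}^TF_1(w)\Delta(w)\,dw\Big|\Big]=O(n^{-\bar\rho/2}e^{-\Xi_n}).$$

*Proof.* The function $F_1$ is entire. On $\mathcal G$ we have $g(w)=(1+o(1))g_0$ in the rectangle $|\Re w|\le T$, $|\Im w|\le1$. Since $1<\pi/2$, the number $e^{-w}g(w)$ has positive real part there. Hence

$$|F_1(w)|\le2\min\{e^{\rho\Re w},\,g_0e^{(\rho-1)\Re w}\}.$$

Moving the path of integration to $\Im w=-\operatorname{sgn}\xi$ gives

$$\Big|\int_{-T}^TF_1(w)e^{-i\xi w}dw\Big|\le Cn^{-\rho/2}e^{-|\xi|}+\frac{Ce^{-cT}}{1+|\xi|}.$$

By Plancherel's theorem and Lemma 2(a), the expectation in the lemma is at most $Cn^{-\rho/2}\int_{|\xi|>\delta}\chi^{n/2}e^{-|\xi|}d\xi$, plus a negligible term. The range $\delta<|\xi|<\Xi_n$ is negligible by Lemma 2(b) and (10). By Lemma 2(c), the rest of the integral is $O(n^{-1/2}e^{-\Xi_n})$. ∎

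Next we compute local second moments of $\Delta$. For small real $\theta$ define, in the $L^2$ sense,

$$\Delta_\theta(w)=\frac1{2\pi}\int_{|\xi|>\delta}\Phi(\theta+i\xi)e^{-i\xi w}d\xi .$$

This function is real, and $\Delta_0=\Delta$. Fourier inversion for $e^{\theta w}f(w)$ gives

$$f(w)=\frac1{2\pi i}\int_{\theta-i\delta}^{\theta+i\delta}\Phi(\zeta)e^{-\zeta w}d\zeta+e^{-\theta w}\Delta_\theta(w).$$

Suppose that $\theta=O(\sqrt{(\log n)/n})$ and $|w|\le3T$. On $\mathcal G$, Lemma 3(a) shows that the integrand is negligible on the two horizontal segments joining this path to the imaginary axis. Hence, for almost every such $w$,

$$\Delta(w)=e^{-\theta w}\Delta_\theta(w)+\text{negligible}\qquad\text{on }\mathcal G.\tag{24}$$

**Lemma 6.** *Let $\psi$ be a complex Schwartz function whose transform $\hat\psi(u)=\int\psi(w)e^{-iuw}dw$ has compact support. Uniformly for real $t,t'=O(\sqrt{\log n})$ and $|w_0|\le3T$, and with $\theta=-t/(2\sqrt n)$,*

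$$\begin{aligned}&2\pi nv\ \mathrm E\Big[e^{(t+it')z}\int\psi(w-w_0)\Delta_\theta(w)^2dw\Big]\\&\qquad=A_n\Big(\hat\psi(0)\sqrt{\frac v{4\pi}}\int_{\mathbb R}e^{\Theta(y)}dy+o(e^{vt^2/4})\Big)+\text{negligible},\end{aligned}\tag{25}$$

*where $\Theta(y)=v(iy-t)^2/4-b(y+t')^2/2$.*

*Proof.* Write $\xi=\zeta+u/2$ and $\xi'=\zeta-u/2$. By the theorems of Plancherel and Fubini, the expectation in (25) equals

$$\frac1{4\pi^2}\iint_{|\xi|,|\xi'|>\delta}\frac{\hat\psi(u)\,e^{-iuw_0}\,\Psi^n}{(1+\theta+i\xi)(1+\theta-i\xi')}\,d\zeta\,du,\tag{26}$$

where

$$\Psi=\mathrm E\big[e^{(t+it')\kappa_1/\sqrt n+(\theta+i\xi)V+(\theta-i\xi')V'}\big].$$

The factor multiplying $\Psi^n$ has bounded $L^1$ norm. We may therefore discard any region in which $\Psi^n$ is uniformly negligible.

Put $y=\sqrt n\,u$ and

$$\Upsilon=\exp\Big\{\frac{iy-t}{2\sqrt n}(V+V'-2\kappa_1)+\frac{i(y+t')}{\sqrt n}\kappa_1\Big\}.$$

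Then $\Psi=\mathrm E[\Upsilon e^{i\zeta D}]$. Exchanging $V$ and $V'$ fixes $\Upsilon$ and changes the sign of $D$. Therefore

$$\Psi=\mathrm E[\Upsilon]-\mathrm E[\Upsilon(1-\cos\zeta D)].\tag{27}$$

*The range $|u|>\delta$.* Condition on $Y$ in the definition of $\Psi$, and bound the product of the two conditional expectations by the average of their squared moduli. This gives

$$|\Psi|\le\tfrac12\,\mathrm E\big[|\Upsilon|(\cos\xi D+\cos\xi'D)\big].$$

We have $\mathrm E|\Upsilon|=1+O((\log n)/n)$, and $P(|\Upsilon|<1/2)$ is negligible. Since $u$ lies in a fixed bounded set, Lemma 2 yields

$$|\Psi|\le1+O\Big(\frac{\log n}n\Big)-\frac{(1-\chi(\xi))+(1-\chi(\xi'))}4\le1+O\Big(\frac{\log n}n\Big)-cu^2 .$$

As $nu^2>\log^2n$, the power $\Psi^n$ is negligible in this range.

*The range $|u|\le\delta$.* Here $|y|\le\log n$, and Taylor's formula gives $\mathrm E[\Upsilon]=1+\Theta(y)/n+\tilde O(n^{-3/2})$.

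When $|V|,|V'|,|\kappa_1|\le\log^2n$ we have $\Upsilon=1+\tilde O(n^{-1/2})$. By (2) and Cauchy–Schwarz, the complementary event contributes a negligible amount to (27). Because $1-\cos\zeta D$ is nonnegative, we obtain, uniformly in $\zeta\in\mathbb R$,

$$\Psi=1+\frac{\Theta(y)}n-(1-\chi(\zeta))\big(1+\tilde O(n^{-1/2})\big)+\tilde O(n^{-3/2}).$$

Note that $\Theta(y)=O(\log^2n)$ and $\Re\Theta(y)\le v(t^2-y^2)/4$. If $1-\chi(\zeta)>(\log^3n)/n$, then $\Psi^n$ and $e^{\Theta(y)}\chi(\zeta)^n$ are both negligible. Otherwise their ratio is $1+o(1)$. In both cases,

$$\Psi^n=(1+o(1))\,e^{\Theta(y)}\chi(\zeta)^n+\text{negligible}.$$

In this range the constraints $|\xi|,|\xi'|>\delta$ imply $|\zeta|>\delta$, and they hold automatically when $|\zeta|\ge1$. The part $\delta<|\zeta|<1$ is negligible by Lemma 2(b). Finally, the denominator in (26) is $(1+o(1))(1+\zeta^2)$, and $\hat\psi(u)e^{-iuw_0}=\hat\psi(0)+o(1)$. Integrating in $\zeta$ and $y$ gives (25). ∎

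*Proof of Theorem 2.* The limits of $A_n$ and $\Xi_n$ were shown in Lemma 2.

By (14), restricting $J_n$ to $\mathcal G$ and $|w|\le T$ costs $O(n^{-B})$. On this set $g>0$, and we apply (16). By Lemma 4(a) and (c), the first term contributes

$$H_n(\bar\rho)\Big(\sum_{k<K}p_k(\bar\rho,L_n)n^{-k}+O(\epsilon_{n,K})\Big).$$

The second term is bounded by Lemma 5. By Lemma 1, it remains to show that the contribution $J_n'$ of the third term satisfies

$$J_n'=H_n(\bar\rho)\Big[\Big(\frac{\rho\bar\rho}2+o(1)\Big)A_n+O(n^{-K})\Big].\tag{28}$$

*The weight.* Put $x=w+L_n$. The third term of (16) equals $e^{-\bar\rho L_n}\cdot2\pi nv\,\Delta(w)^2\cdot\beta_n$, where

$$\beta_n=e^{(\rho-1)x}\int_0^1(1-t)\,e^{-e^{-w}(g+t\Delta)}dt .$$

Since $f\ge0$, we have $g+t\Delta\ge(1-t)g_0/2$. Also $\int_0^1(1-t)e^{-(1-t)u}dt\le\min(1,u^{-2})$. Hence

$$0\le\beta_n\le\bar\beta(x,z):=4\exp\Big\{(1-\rho)\Big(\frac{z^2}{2v}-\Big|x+\frac{z^2}{2v}\Big|\Big)\Big\}.\tag{29}$$

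By Lemma 3(b) and (d), uniformly on $\mathcal G$ and for $(x,z)$ in a compact set,

$$\beta_n=(1+o(1))\,\beta(x,z),\qquad \beta(x,z)=\tfrac12e^{(\rho-1)x}\exp\big(-e^{-x-z^2/(2v)}\big).\tag{30}$$

Define a measure on $\mathbb R^2$ by

$$\mathfrak m_n(U)=2\pi nv\ \mathrm E\Big[\mathbb 1_{\mathcal G}\int\mathbb 1\{(w+L_n,z)\in U\}\,\Delta(w)^2dw\Big].$$

Fix a strictly positive Schwartz function $\psi_0$ whose Fourier transform has compact support. One is obtained by convolving a Gaussian with the squared modulus of a nonzero band-limited Schwartz function.

*Tail bound.* Consider the box $U_{jl}=[j,j+1]\times[l,l+1]$, where $j,l$ are integers and $|j|\le2T$. It has measure zero unless $|l|\le C_0\sqrt{\log n}+1$. In that case, apply (24) and Lemma 6 with $\psi=\psi_0$, $w_0=j-L_n$, $t=2l/v$ and $t'=0$. Using $\mathbb 1\{l\le z\le l+1\}\le e^{t(z-l)+|t|}$, we get

$$\mathfrak m_n(U_{jl})\le C(A_n+n^{-K})\,e^{-(l^2-2|l|)/v}.\tag{31}$$

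The negligible terms are absorbed because $e^{l^2/v}$ is at most a power of $n$. On the other hand, (29) gives

$$\sum_j\sup_{U_{jl}}\bar\beta\le C(1+|l|)\,e^{(1-\rho)(|l|+1)^2/(2v)}.$$

The product of this bound with $e^{-(l^2-2|l|)/v}$ is summable in $l$. It follows that $e^{\bar\rho L_n}J_n'=O(A_n+n^{-K})$. It also follows that, for every $\varepsilon>0$, the contribution from outside a sufficiently large fixed compact set is at most $\varepsilon(A_n+n^{-K})$.

In particular, (28) holds along those $n$ for which $A_n<n^{-K}$.

*The limit.* Now let $n\to\infty$ with $A_n\ge n^{-K}$. Let $N_b$ be a centered normal variable with variance $b$, and put

$$\mathfrak m(dx,dz)=dx\ e^{-z^2/v}\,P(N_b\in dz).$$

Apply Lemma 6 with $\psi(x)=\psi_0(x)e^{i\lambda x}$, $w_0=-L_n$, $t=0$, and fixed real $\lambda,t'$. Since $\int\Delta^2\le\int f^2\le1$, inserting $\mathbb 1_{\mathcal G}$ changes the left side of (25) by $O(n^{1-B})=o(A_n)$. Moreover,

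$$\sqrt{\frac v{4\pi}}\int e^{-vy^2/4-b(y+t')^2/2}dy=\mathrm E\big[e^{it'N_b-N_b^2/v}\big].$$

Thus the Fourier transforms of the finite measures $\psi_0(x)\mathfrak m_n/A_n$ converge pointwise to that of $\psi_0(x)\mathfrak m$. By Lévy's continuity theorem and $\psi_0>0$, the measures $\mathfrak m_n/A_n$ converge vaguely to $\mathfrak m$. Together with (30) and the tail bound, this gives

$$\frac{e^{\bar\rho L_n}J_n'}{A_n}\to\int\beta\,d\mathfrak m=\frac{\Gamma(1-\rho)}2\,\mathrm E\big[e^{-\bar\rho N_b^2/(2v)}\big]=\frac{\Gamma(1-\rho)}{2\sqrt{1+\bar\rho b/v}}.$$

Since $\Gamma(1-\rho)=\rho\bar\rho\,\Gamma(-\bar\rho)$, this proves (28). ∎

## Appendix E. Proofs for Discrete Channels

Let $r\ge2$. Every value of $D/\eta$ is an integer combination of the $\omega_j$, and every $\omega_j$ is an integer combination of these values. Hence $1-\chi(\xi)\asymp\max_j\|\eta\xi\omega_j/2\pi\|^2$. It follows that

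$$1-\chi(\xi)\asymp t^2+\|q\boldsymbol\alpha\|^2\qquad\text{for }\xi=\frac{2\pi(q+t)}{\eta\omega_1},\quad q\in\mathbb Z,\ |t|\le\tfrac12 .\tag{32}$$

Integrating over $|t|\le n^{-1/2}$ shows that, for large $n$,

$$q\ge1,\quad\|q\boldsymbol\alpha\|\le n^{-1/2}\quad\Longrightarrow\quad A_n\ge cq^{-2}.\tag{33}$$

Such integers $q$ tend to infinity with $n$, because $\boldsymbol\alpha\notin\mathbb Q^{r-1}$. The restriction $|\xi|\ge1$ in (10) is therefore satisfied.

*Proof of Theorem 3.*

(i) By Dirichlet's theorem, some $q$ with $1\le q\le\lceil\sqrt n\rceil^{r-1}$ satisfies $\|q\boldsymbol\alpha\|\le n^{-1/2}$. Apply (33).

(ii) By (32), we have $\Xi_n\ge cn^{1/(6\tau)}$ and

$$A_n\le C\sum_{q\ge1}q^{-2}e^{-cn\|q\boldsymbol\alpha\|^2}+\text{negligible}.$$

For $j\ge1$, the integers $q\ge0$ with $\|q\boldsymbol\alpha\|\le j/\sqrt n$ are at least $c(\sqrt n/j)^{1/\tau}$ apart. The sum of $q^{-2}$ over the positive ones is therefore at most $Cj^{2/\tau}n^{-1/\tau}$. Summing over $j$ with weights $e^{-c(j-1)^2}$ gives $A_n=O(n^{-1/\tau})$.

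Suppose now that a finite sum as in the statement exists. By (i) and Theorem 2 with $K=r$,

$$A_n\sim c\,n^{-\beta}(\log n)^{\beta'}\quad\text{for some }\beta\ge0,\ \beta'\in\mathbb R.\tag{34}$$

We derive a contradiction by writing $A_n$ as the Laplace transform of a measure with large atoms.

Let $\vartheta=-\log\chi$. The variable $D$ takes finitely many values and $\mathrm E[D^2]=2v$, so $\vartheta''(\xi)\to2v$ uniformly as $\vartheta(\xi)\to0$. Choose $\varepsilon_0$ such that $v\le\vartheta''\le3v$ on $\{\vartheta<\varepsilon_0\}$. Each component of this set is a bounded interval with a unique minimum point.

Let $0=\xi_0<\xi_1<\cdots$ be the nonnegative minimum points with $x_k:=\vartheta(\xi_k)<\varepsilon_0/2$. They are separated by a positive constant. We have $x_k>0$ for $k\ge1$, and $\inf_{k\ge1}x_k=0$ by (i).

The set $\{\vartheta>n^{-1/2}\}$ contributes a negligible amount to $A_n$. On the component of $\{\vartheta\le2n^{-1/2}\}$ containing $\xi_k$, we have $\vartheta(\xi)=x_k+(v+o(1))(\xi-\xi_k)^2$, uniformly in $k$. Laplace's method and (i) now give

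$$A_n\sim\int e^{-nx}\mu(dx),\qquad\mu=\sum_{k\ge1}\frac{2}{1+\xi_k^2}\,\delta_{x_k},$$

where $\delta_x$ is the unit mass at $x$. By monotonicity of the Laplace transform and Karamata's Tauberian theorem [18, Sect. XIII.5], (34) implies

$$\mu([0,x])\sim c'x^\beta(\log(1/x))^{\beta'}\qquad(x\downarrow0).$$

The right side is continuous, so

$$\mu(\{x\})/\mu([0,x])\to0\qquad(x\downarrow0).\tag{35}$$

There are infinitely many $k$ such that $x_k<x_j$ for all $1\le j<k$, and $x_k\to0$ along them. Take a large such $k$. Consider two points $\xi_j<\xi_m$ with $x_j,x_m\le x_k$ and $\xi_m-\xi_j<\xi_k/2$. We claim that $\vartheta(\xi_m-\xi_j)>x_k$.

Otherwise $\xi_m-\xi_j$ would lie within $\sqrt{2x_k/v}$ of some $\xi_l$ with $x_l\le x_k$, so that $l=0$ or $l\ge k$. The first case contradicts the separation of the minimum points. The second contradicts $\xi_m-\xi_j<\xi_k/2$. This proves the claim.

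Now take all $\xi_j$ with $x_j\le x_k$ in a half-open interval of length $\xi_k/2$, and put $\varrho=\sqrt{2(1-e^{-x_k})}$. By (17), the corresponding functions $e^{i\xi_jD}$ lie within $L^2$ distance $\varrho$ of the constant $1$ and are more than $\varrho$ apart. They belong to a space of fixed finite dimension, so their number is bounded by a constant. Hence

$$\mu([0,x_k])\le C\sum_{m\ge2}(m\xi_k/2)^{-2}\le C'\mu(\{x_k\}),$$

which contradicts (35).

(iii) Fix an input $x_*$. On the set of channels with positive entries, consider the $r=(|\mathcal X|-1)|\mathcal Y|$ analytic functions

$$\log\frac{W(y|x)}{W(y|x_*)},\qquad x\ne x_*,\ y\in\mathcal Y .$$

They are linearly independent over $\mathbb R$. To see this, let one entry $W(y|x)$ tend to zero while all others stay bounded away from zero.

A nonzero analytic function has a null zero set. For almost every $W$, the values of these functions are therefore rationally independent and form a basis $\omega_1,\dots,\omega_r$. On each component of $\{\omega_1\ne0\}$, the functions $1,\omega_2/\omega_1,\dots,\omega_r/\omega_1$ are analytic and linearly independent.

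Kleinbock and Margulis [19, Theorem A] proved the following. Let $1,f_1,\dots,f_m$ be linearly independent real analytic functions on a domain. Then at almost every point, and for every $\tau>1/m$, the inequality $\|q(f_1,\dots,f_m)\|\le q^{-\tau}$ has finitely many solutions $q\ge1$. Taking $m=r-1$ gives the first assertion.

If the entries of $W$ are algebraic, then $\omega_1$ and $\omega_2$ are rationally independent logarithms of positive algebraic numbers. By [20, Theorem 3.1], $|q\omega_2-p\omega_1|\ge\max(|p|,q,2)^{-C}$ for all integers $p$ and $q\ge1$. This gives the second assertion.

(iv) For two input–output pairs of positive probability, let $\Gamma_0(\lambda)$ be the difference of the corresponding values of $Z(\lambda)$, divided by $\lambda h$. This function is analytic for $\lambda>0$.

The quantity $e^{\lambda h\Gamma_0(\lambda)}$ is a rational function of $e^{\lambda h}$. Therefore, if $\Gamma_0$ is constant, it is an integer. If this happens for all choices of the two pairs, then $(W,R)$ is lattice for every $R$, and $\Xi_n=\infty$ for large $n$.

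Otherwise some $\Gamma_0$ is nonconstant. The rational and Liouville numbers form a null set, and so does their preimage under $\Gamma_0$. Thus, for almost every $\eta$, there are $c,\tau>0$ such that

$$1-|\mathrm E[e^{2\pi iqV/\bar h}]|^2\ge c\|q\Gamma_0(\eta)\|^2\ge c'q^{-2\tau}\qquad(q\ge1).$$

Hence $\Xi_n\ge cn^{1/(6\tau)}$. The rate $R=-\mathrm E_\rho[Z(\eta)]$ is a smooth function of $\eta$, so the exceptional rates also form a null set. ∎

*Proof of Theorem 4.* For irrational $\alpha>0$, take the binary channel with

$$W(1|0)=\frac{e-1}{e^{1+\alpha}-1},\qquad W(0|1)=\frac{e^\alpha-1}{e^{1+\alpha}-1}.$$

The values of $\nu$ are $0,\pm1,\pm\alpha$, so $r=2$ and $\boldsymbol\alpha=\alpha$. Choose the continued fraction of $\alpha$ recursively so that its convergent denominators $q_j$, and the integers $n_j=q_{j+1}^2$, satisfy

$$n_j\ge q_j^7,\qquad\varepsilon_{n_j}\le q_j^{-3}.$$

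Since $\|q_j\alpha\|<1/q_{j+1}=n_j^{-1/2}$, (33) gives $A_{n_j}\ge cq_j^{-2}$.

For $1\le q<q_j$ we have $\|q\alpha\|>1/(2q_j)$, while $n_j^{-1/3}=o(q_j^{-2})$. By (32), $\Xi_{n_j}\ge cq_j$. Thus $e^{-\Xi_{n_j}}$ and $n_j^{-1}\log^2n_j$ are both $o(q_j^{-2})$. Theorem 2 with $K=1$ now yields

$$P_{\rm RC}(n_j)/P_0(n_j)-1\ge cq_j^{-2}>\varepsilon_{n_j}$$

for all large $j$. The choice of $\alpha$ does not depend on $P_X$ or $R$. ∎
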